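# Modified Interior Distance Functions: A Short Proof of the Basic Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of R. Polyak's Basic Theorem on Modified Interior Distance Functions (MIDFs). The theorem concerns $C^2$ convex programs. Under the standard second order optimality conditions, one step of the Modified Center Method has primal and dual error at most $ck^{-1}\Delta^*\|u-u^*\|$. Here $k$ is the barrier parameter, $\Delta^*$ is the objective gap of the center, and $u-u^*$ is the error in the current multipliers. The gap must be bounded away from zero, and both $k^{-1}\Delta^*$ and $k^{-1}\Delta^*\|u-u^*\|$ must be small enough. The constant $c$ is the same for all such centers and parameters.

The proof uses convexity and one matrix that depends on neither the center, the parameter nor the current multipliers. It needs no implicit function theorem or fixed point argument. It also yields the existence statement and the Hessian bounds of the original theorem.

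## 1. Introduction

Huard's method of centers [Huar67] approaches the solution of a convex program by repeatedly lowering the level of the objective function. Polyak [Pol] added a barrier parameter and Lagrange multipliers to Huard's distance function. The resulting Modified Center Method (MCM) can keep the level and the parameter fixed and update only the multipliers. Its linear rate on nondegenerate problems rests on the Basic Theorem [Pol, Theorem 2].

The original proof follows a scheme used for augmented Lagrangians [Ber82, Proposition 2.4] and modified barrier functions [Pol92]. It rescales the multipliers, eliminates the passive ones, and solves the remaining system by an implicit function theorem over a compact set. It then bounds a family of inverse matrices uniformly in the center and the parameter, differentiates the implicit functions, and integrates the result. This takes about fourteen pages. The later proof for the related Exterior Distance Function [Pol17, Theorem 7.1] starts from the same kind of rescaling and splitting. We know of no other proof for the MIDF.

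The closest work in method is that of Kanzow and Steck [KanS19]. They derive the rate of the quadratic augmented Lagrangian method from an error bound for the Karush–Kuhn–Tucker (KKT) system that is local only in the primal variable; see also [HagG99] and [FerS12]. Our Lemma 2 is an elementary bound of this kind, and we use it in the same way. The nonsingularity argument in its proof is classical [FiacM68]. So is the view of a barrier step as a perturbed KKT system [ForGW02]; compare also [Pol17, (6.4)].

Our purpose is to show that these ideas give the whole Basic Theorem, including its uniformity over multipliers as large as a constant times $k$. Two observations make this possible.

* Two convexity inequalities, (3.4) and (5.5), place the minimizer near the solution before anything is known about the new multipliers.
* With complementarity written as a product, the KKT residual of the new pair is $k^{-1}$ times a linear function of the change in the multipliers. Active and passive constraints obey the same formula.

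Sections 2 and 3 describe the problem and the MIDF. Section 4 contains the error bound, and Section 5 the Basic Theorem. An example and some remarks close the paper.

## 2. Problem Formulation and Basic Assumptions

Let $f_0,-f_1,\dots,-f_m$ be convex $C^2$ functions on $\mathbb R^n$, and let

$$x^*\in X^*=\operatorname{Argmin}\{f_0(x): x\in\Omega\},\qquad \Omega=\{x: f_i(x)\ge0,\ i=1,\dots,m\}.$$

Gradients are row vectors, $\|\cdot\|$ is the maximum norm, and $L(x,u)=f_0(x)-\sum u_if_i(x)$. We assume the Slater condition, so some $u^*\ge0$ satisfies $L'_x(x^*,u^*)=0$ and $u_i^*f_i(x^*)=0$ for all $i$. By convexity,

$$L(x,u^*)\ge f_0(x^*)\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

Let $1,\dots,r$ be the constraints active at $x^*$. The *standard second order optimality conditions* are

$$f_1'(x^*),\dots,f_r'(x^*)\text{ are linearly independent},\qquad u_1^*,\dots,u_r^*>0, \tag{2.2}$$

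$$(L''_{xx}(x^*,u^*)z,z)>0\quad\text{if } z\ne0\text{ and } f_i'(x^*)z=0\text{ for all } i\le r. \tag{2.3}$$

The first part of the theorem uses, instead of these, the assumptions

**A1.** $\inf_{\mathbb R^n} f_0>-\infty$.

**A2.** $X^*$ is bounded.

We shall use the following fact twice. If $p$ is convex on $\mathbb R^n$, $p(x^*)=0$, and $p\ge\beta>0$ on the sphere $\|x-x^*\|=\rho$, then convexity along rays from $x^*$ gives

$$p(x)\ge\beta\rho^{-1}\|x-x^*\|\qquad\text{for }\|x-x^*\|\ge\rho. \tag{2.4}$$

## 3. Modified Interior Distance Functions

For a center $y\in\operatorname{int}\Omega$, multipliers $u\in\mathbb R^m_+$ and a parameter $k>0$, put

$$\Delta(x)=f_0(y)-f_0(x),\qquad d_i(x)=kf_i(x)+\Delta(x),$$

$$\Delta^*=\Delta(x^*),\qquad s=\sum u_i,\qquad s^*=\sum u_i^*.$$

The MIDF of [Pol] is

$$F(x,y,u,k)=-(1-k^{-1}s)\ln\Delta(x)-k^{-1}\sum_{i:\,u_i>0}u_i\ln d_i(x) \tag{3.1}$$

on the open set $G=\{x:\Delta(x)>0,\ d_i(x)>0\text{ whenever }u_i>0\}$, and $F=+\infty$ elsewhere. One MCM step finds a minimizer $\hat x$ of $F$ in $x$ and sets

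$$\hat u_i=u_i\hat\Delta/d_i(\hat x),\qquad\text{where }\hat\Delta=\Delta(\hat x), \tag{3.2}$$

with $\hat u_i=0$ if $u_i=0$.

**Lemma 1.** *Let $\Delta^*>0$ and $k>s$, and let $G$ be bounded. Then $F$ is convex in $x$ and has a minimizer $\hat x\in G$. Every minimizer satisfies $F'_x(\hat x,y,u,k)=0$ and*

$$L'_x(\hat x,\hat u)=k^{-1}\sum_{j=1}^m(u_j-\hat u_j)\,f_0'(\hat x),\qquad \hat u_if_i(\hat x)=k^{-1}\hat\Delta\,(u_i-\hat u_i),\quad i=1,\dots,m, \tag{3.3}$$

$$f_0(\hat x)-f_0(x^*)\le k^{-1}s\Delta^*. \tag{3.4}$$

*Proof.* The functions $\Delta$ and $d_i$ are concave, and their logarithms enter (3.1) with negative coefficients. Hence $F$ is convex. These functions are bounded above on $G$, and at each boundary point one of those present in (3.1) vanishes. So $F\to+\infty$ at the boundary. Since $x^*\in G$, a minimizer exists, and every minimizer is stationary.

Put $\theta=1-k^{-1}\sum(u_i-\hat u_i)\ge1-k^{-1}s>0$. Differentiating (3.1) gives

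$$0=\hat\Delta F'_x(\hat x,y,u,k)=\theta f_0'(\hat x)-\sum\hat u_if_i'(\hat x). \tag{3.5}$$

This is the first identity in (3.3). The second is (3.2) rearranged, and summing it over $i$ gives

$$\sum\hat u_if_i(\hat x)=(1-\theta)\hat\Delta. \tag{3.6}$$

By (3.5), $\hat x$ minimizes the convex function $\theta f_0-\sum\hat u_if_i$, whose value at $x^*$ is at most $\theta f_0(x^*)$. Thus $q=f_0(\hat x)-f_0(x^*)$ satisfies

$$\theta q\le(1-\theta)\hat\Delta=(1-\theta)(\Delta^*-q).$$

Therefore $q\le(1-\theta)\Delta^*\le k^{-1}s\Delta^*$. ∎

## 4. Error Bound

Consider the KKT residual

$$\Phi(x,v)=\big(L'_x(x,v),\ v_1f_1(x),\dots,v_mf_m(x)\big)^T\in\mathbb R^{n+m}.$$

**Lemma 2.** *Under (2.2)–(2.3) there are $\rho,\kappa>0$ such that, for $\|x-x^*\|\le\rho$ and every $v\in\mathbb R^m$,*

$$\max\{\|x-x^*\|,\|v-u^*\|\}\le\kappa\|\Phi(x,v)\|.$$

*Proof.* The map $\Phi$ is affine in $v$ and vanishes at $(x^*,u^*)$. Hence

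$$\Phi(x,v)=J(x)\begin{pmatrix}x-x^*\\ v-u^*\end{pmatrix},\qquad J(x)=\Big[\int_0^1\Phi'_x(x^*+t(x-x^*),u^*)\,dt,\ \ \Phi'_v(x,u^*)\Big].$$

The square matrix $J(x)$ is continuous in $x$ and does not involve $v$. It suffices to show that $J(x^*)$ is nonsingular, because $J(x)^{-1}$ is then bounded near $x^*$.

A vector $(z,w)$ in the kernel of $J(x^*)$ satisfies

$$L''_{xx}(x^*,u^*)z=\sum w_if_i'(x^*)^T,\qquad u_i^*f_i'(x^*)z+w_if_i(x^*)=0,\quad i=1,\dots,m.$$

The second group gives $w_i=0$ for $i>r$, and $f_i'(x^*)z=0$ for $i\le r$. Multiplying the first equation by $z$ gives $(L''_{xx}(x^*,u^*)z,z)=0$. So $z=0$ by (2.3), and then $w=0$ by (2.2). ∎

## 5. Basic Theorem

Fix $\tau_0>0$. For $\delta,k_0>0$, let $D$ be the set of triples $(y,u,k)$ with $y\in\operatorname{int}\Omega$, $u\in\mathbb R^m_+$ and

$$\Delta^*\ge\tau_0,\qquad k\ge k_0\Delta^*+s^*,\qquad u_1,\dots,u_r>0,\qquad \|u-u^*\|\le\delta k/\Delta^*. \tag{5.1}$$

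This set contains the domain $D(\cdot)$ of [Pol]. There the centers range over a bounded set on which $\Delta^*\ge\tau_0$, and $u_1,\dots,u_r\ge\varepsilon$ for a fixed $\varepsilon>0$.

The idea of the proof is to show that $\hat x$ is almost feasible and almost optimal. It then lies in the ball of Lemma 2, and we substitute (3.3) into the error bound.

**Theorem** (Polyak).

1. *Assume A1–A2. For every $y\in\operatorname{int}\Omega$ with $\Delta^*>0$, every $u\in\mathbb R^m_{++}$ and every $k>\sum u_i$, the function $F(\cdot,y,u,k)$ has a minimizer $\hat x$, and $F'_x(\hat x,y,u,k)=0$.*

2. *Assume (2.2)–(2.3). There are positive $\delta,k_0,c,\hat\mu,C$, depending only on the problem and $\tau_0$, such that the following holds for every $(y,u,k)\in D$.*

   *a) The function $F(\cdot,y,u,k)$ has a unique minimizer $\hat x$ on $\mathbb R^n$. It satisfies $F'_x(\hat x,y,u,k)=0$ and*

   $$\max\{\|\hat x-x^*\|,\|\hat u-u^*\|\}\le c\,k^{-1}\Delta^*\|u-u^*\|. \tag{5.2}$$

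   *b) The function $F(\cdot,y,u,k)$ is strongly convex near $\hat x$, and*

   $$\operatorname{mineigval}F''_{xx}(\hat x,y,u,k)\ge\hat\mu/\Delta^*. \tag{5.3}$$

   *If also $u_1,\dots,u_r\ge\varepsilon>0$, then*

   $$\operatorname{maxeigval}F''_{xx}(\hat x,y,u,k)\le\hat M/\Delta^*,\qquad \hat M=C\Big(1+\frac{k}{\varepsilon\Delta^*}\Big). \tag{5.4}$$

*Proof.* **1)** The convex function $\max\{f_0-f_0(x^*),-f_1,\dots,-f_m\}$ vanishes on $X^*$ and is positive elsewhere. By A2 and (2.4), applied on a large sphere, its sublevel sets are bounded. It is bounded above on $G$, because there

$$f_0(x)<f_0(y),\qquad -f_i(x)<k^{-1}\Delta(x)\le k^{-1}(f_0(y)-\inf f_0).$$

So $G$ is bounded, and Lemma 1 applies.

**2a)** *The constants.* Take $\rho,\kappa$ from Lemma 2 and put $B=\{x:\|x-x^*\|\le\rho\}$. Decrease $\rho$ so that on $B$ we have $|f_0-f_0(x^*)|\le\tau_0/2$, and $f_i\ge\sigma$ for all $i>r$ and some $\sigma>0$. Let

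$$p(x)=\max\{f_0(x)-f_0(x^*),\,-f_1(x),\dots,-f_r(x)\}.$$

If $p(x)\le0$, then $L(x,u^*)\le f_0(x)\le f_0(x^*)$. By (2.1) both inequalities are equalities, so $x$ minimizes $L(\cdot,u^*)$ and all $u_i^*f_i(x)$ vanish. That is, $\Phi(x,u^*)=0$. For $x\in B$, Lemma 2 then forces $x=x^*$. Hence $\beta=\min_{\partial B}p$ is positive.

Set

$$b=\max\{2,\ m\tau_0^{-1}\max_B\|f_0'\|\},\qquad c=2\kappa b,$$

and take any $\delta>0$ and $k_0\ge c$ with

$$\omega:=m\delta+(1+s^*)/k_0<\min\{\beta,\tau_0\}.$$

*Locating the minimizer.* Let $(y,u,k)\in D$ and $x\in G$. Since $f_i(x)>-k^{-1}\Delta(x)$ for $i\le r$, inequality (2.1) gives

$$\Delta^*\ge\Delta(x)+\sum_{i\le r}u_i^*f_i(x)\ge(k-s^*)\,k^{-1}\Delta(x).$$

As $k-s^*\ge k_0\Delta^*$, we obtain

$$k^{-1}\Delta(x)\le 1/k_0,\qquad\text{and so}\qquad -f_i(x)<1/k_0\quad(i\le r). \tag{5.5}$$

Thus $p\le\max\{\Delta^*,1/k_0\}$ on $G$, and $G$ is bounded by (2.4). Moreover, (5.1) gives

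$$k^{-1}s\Delta^*\le s^*/k_0+m\delta\le\omega<\Delta^*,$$

so $k>s$. Lemma 1 provides a stationary minimizer $\hat x$. By (3.4) and (5.5), $p(\hat x)\le\omega<\beta$. Hence $\hat x\in B$ by (2.4). In particular,

$$\Delta^*/2\le\hat\Delta\le2\Delta^*. \tag{5.6}$$

*The estimate.* Let $e$ be the left side of (5.2). By Lemma 2, (3.3) and (5.6),

$$e\le\kappa\|\Phi(\hat x,\hat u)\|\le\kappa b\,k^{-1}\Delta^*\|u-\hat u\|\le\tfrac12\,ck^{-1}\Delta^*\big(\|u-u^*\|+e\big).$$

Since $ck^{-1}\Delta^*\le c/k_0\le1$, the term with $e$ on the right is at most $e/2$. This proves (5.2). Uniqueness of $\hat x$ will follow from convexity and (5.3).

**2b)** Differentiating (3.1) twice, with all functions evaluated at $\hat x$, gives

$$\hat\Delta F''_{xx}=\theta f_0''-\sum\hat u_if_i''+\frac{1-k^{-1}s}{\hat\Delta}f_0'^{\,T}f_0'+\sum_{i:\,u_i>0}a_i\,g_i^Tg_i, \tag{5.7}$$

where

$$g_i=f_i'-k^{-1}f_0',\qquad a_i=\frac{\hat u_i}{f_i+k^{-1}\hat\Delta}=\frac{k\hat u_i^2}{u_i\hat\Delta}>0 .$$

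Keep $B$ and $c$ fixed, and let $\delta\to0$ and $k_0\to\infty$. The following limits are uniform on $D$:

* $(\hat x,\hat u)\to(x^*,u^*)$, since $e\le c\delta$;
* $g_i\to f_i'(x^*)$, since $k\ge k_0\tau_0$;
* $\theta\to1$, by (3.6) and $\hat\Delta\ge\tau_0/2$;
* $a_i\to\infty$ for $i\le r$, since $\hat u_i\to u_i^*>0$, while $0<f_i(\hat x)+k^{-1}\hat\Delta\to0$ by (5.5).

Eventually $a_1,\dots,a_r\ge1$. Dropping positive semidefinite terms from (5.7) then leaves

$$\hat\Delta F''_{xx}\succeq\theta f_0''-\sum\hat u_if_i''+\sum_{i\le r}g_i^Tg_i\ \longrightarrow\ N:=L''_{xx}(x^*,u^*)+\sum_{i\le r}f_i'(x^*)^Tf_i'(x^*).$$

Both summands of $N$ are positive semidefinite, and by (2.3) they have no common nonzero null vector. So $N$ is positive definite. Put $\hat\mu=\frac14\operatorname{mineigval}N$, and fix $\delta,k_0$ so that $\hat\Delta F''_{xx}\succeq2\hat\mu I$ on $D$. With (5.6) this gives (5.3). Strong convexity near $\hat x$ follows from continuity of the Hessian.

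Finally, suppose $u_1,\dots,u_r\ge\varepsilon$. Then $a_i\le2k\hat u_i^2/(\varepsilon\Delta^*)$ for $i\le r$, and $a_i\le\hat u_i/\sigma$ for $i>r$. All other factors on the right of (5.7) are bounded on $D$. With (5.6) this gives (5.4). ∎

**Corollary.** *Assume (2.2)–(2.3). Let $(y,u^0,k)\in D$ and $\gamma=ck^{-1}\Delta^*<1$. Then the MCM iterates $(x^j,u^j)$ with fixed $y$ and $k$ are well defined, and*

$$\max\{\|x^j-x^*\|,\|u^j-u^*\|\}\le\gamma^j\|u^0-u^*\|,\qquad j\ge1.$$

*Proof.* The update keeps positive multipliers positive, and by (5.2) it does not increase $\|u-u^*\|$. So it preserves (5.1), and (5.2) can be iterated. ∎

**Remark 1.** The statement of part 1 in [Pol] reads $k>\sum u_i^*$, while its proof uses $k>\sum u_i$. The latter must be the intended condition. Indeed, if $s>k$ and all $f_i(y)>0$, then $F\to-\infty$ as $x$ tends to $y$ along the segment from $x^*$.

**Remark 2.** One may prefer to require $d_i>0$ in the definition of $G$ even when $u_i=0$. Part 2 is unaffected, because $\hat x\in B$ gives $d_i(\hat x)>0$ for every $i>r$.

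**Remark 3.** The proof also covers the second MIDF of [Pol], the Lagrangian of problem (3.4) of that paper:

$$H=(1-k^{-1}s)\Delta^{-1}+k^{-1}\sum u_id_i^{-1},\qquad \hat u_i=u_i\hat\Delta^2/d_i(\hat x)^2.$$

Equation (3.5) holds with $\hat\Delta^2H'_x$ in place of $\hat\Delta F'_x$. The second identity in (3.3) becomes

$$\hat u_if_i(\hat x)=k^{-1}\hat\Delta\big(\sqrt{u_i\hat u_i}-\hat u_i\big).$$

The last factor is at most $u_i$. So in Lemma 1 we get $\theta q\le k^{-1}s(\Delta^*-q)$, and (3.4) follows because $\theta+k^{-1}s\ge1$. The same factor is at most $|u_i-\hat u_i|$ in absolute value. Hence the proofs of 1) and 2a) apply unchanged.

The matrix $\hat\Delta^2H''_{xx}$ equals the right side of (5.7) with the last two terms doubled, where now

$$a_i=\frac{\hat u_i}{f_i+k^{-1}\hat\Delta}=\frac{k\hat u_i^{3/2}}{u_i^{1/2}\hat\Delta}.$$

So 2b) holds, after adjusting the constants, with the bounds $\hat\mu/(\Delta^*)^2$ and $\hat M/(\Delta^*)^2$ and with $\sqrt\varepsilon$ in place of $\varepsilon$ in $\hat M$.

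## 6. Example

Consider $\min\{x:x\ge0\}$. Here $x^*=0$, $u^*=1$, $\Delta^*=y$, and (2.2)–(2.3) hold. For $u>0$ and $k>\max\{1,u\}$, solving $F'_x=0$ gives

$$\hat x-x^*=\frac{y(u-1)}{k-1},\qquad \hat u-u^*=-\frac{u-1}{k-1}.$$

The first formula shows that the factor $k^{-1}\Delta^*$ in (5.2) has the right order. The second forces $c>1/y$, so the dependence of $c$ on $\tau_0$ cannot be removed. Also $F''_{xx}(x^*,y,u^*,k)=(k-1)/y^2$, so $\hat M$ must grow linearly with $k$, as it does in (5.4).

## 7. Concluding Remarks

The only matrix inverted in the proof is $J(x)$, which belongs to the original problem. The center, the barrier parameter and the current multipliers enter the error bound only through the residual (3.3). This is why uniformity in these quantities needs no separate matrix analysis.

The proof also shows where each assumption is used. Assumption A1 is used only in part 1. The lower bound $\varepsilon$ on the active multipliers is used only for the largest eigenvalue, so $\delta$, $k_0$, $c$ and $\hat\mu$ do not depend on it. Convexity, a standing assumption of the Basic Theorem, is what locates the global minimizer, and we make no claim about nonconvex problems.
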